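# Ghost-Lock Provability Can Cost a Factor Linear in the Number of Threads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refinement with ghost locks verifies hand-written concurrent code by advancing an abstract model in ghost state. Ghost code is erased, so a proof has no run-time cost of its own. We show that requiring such a proof to exist can nevertheless force a slower algorithm. We consider deterministic implementations of deterministic objects, verified against the object's atomic model without prophecy variables.

For every large $n$, we give an $n$-thread object with $2^{n^4}$ entries that has a correct implementation taking 7 steps per operation on $O(n^4)$-bit words. Every provable implementation needs at least $(n-1)/3$ steps, even with arbitrary read-modify-write instructions on words of up to $2^{n/30}$ bits. The linear gap is optimal: if threads have a constant number of registers and perform boundedly many operations, every correct implementation can be replaced by a provable one with $O(n)$ times as many steps, on slightly longer words. A gap also arises for FIFO queues. The Herlihy–Wing queue enqueues in two steps, whereas every provable queue on $w$-bit words with non-blocking dequeues needs $\Omega(\log n/\log w)$. Both lower bounds hold for all strongly linearizable implementations.

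## 1 Introduction

A refinement proof shows that every behavior of a program is allowed by an abstract model. Code generated from a model is often slow, so recent techniques verify hand-written code instead. Such a technique is useful to the extent that it accepts fast programs.

Bílý, Matheja, and Müller [5] designed their methodology with this goal. They store the state of the model in ghost variables, protect it with an erasable *ghost lock*, and check in separation logic that every update is a transition of the model. The program may use any data representation and any concurrency structure. The approach has since been implemented for Rust [6].

Ghost code cannot inspect the future, so these proofs are forward simulations, and some correct programs have none [1]. This fact alone says nothing about efficiency, since an unprovable program might always have an equally fast provable replacement. Indeed, with compare-and-swap (CAS), every deterministic object has some wait-free implementation that admits a forward simulation [4, 12, 14]. We therefore ask:

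> How much slower can the fastest provable implementation of a model be than the fastest correct one?

For atomic models of deterministic objects on machines with bounded words, we show that the worst-case ratio of step complexities is linear in the number of threads. To our knowledge, no step-complexity gap between linearizability and strong linearizability was previously known on machines with CAS.

*Approach.* A ghost-lock proof must fix the order of operations by the time they return. A correct implementation only needs a suitable order to exist in hindsight. We design an object for which hindsight lets an implementation skip all work under contention. A provable implementation must do the work, which is to follow a chain of $n-1$ pointers. An encoding argument shows that $n-1$ threads cannot do this in parallel, however the pointers are represented.

*Contributions.*

- We prove an unconditional gap of 7 versus $(n-1)/3$ steps for an explicit object of size $2^{n^4}$. The lower bound allows arbitrary single-word instructions, very long words, and free local computation (Sec. 4.3).
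- We prove a matching $O(n)$ bound on the overhead, for threads with a constant number of registers and boundedly many operations (Sec. 4.4).
- We show that no provable queue with non-blocking dequeues has constant-time enqueues on words of $n^{o(1)}$ bits, whatever its single-word instructions (Sec. 5).

## 2 Overview

*Abstract Model.* The *sealed cursor* with $N$ nodes is shared by threads $0,\dots,n-1$. Its state consists of an array `parent` of $N$ nodes, a node `cur`, a digest $h\in\mathbb Z_{4n}$, and a flag `closed`. All are initially zero. It has three *updates*, which return nothing:

```
link(u,v):  parent[u] := v
jump(u):    cur := u
climb():    cur := parent[cur]
```

An update by thread $p$ also sets $h := (2p+1-h) \bmod 4n$. The fourth operation, `close(y)`, returns `cur` if `closed` is unset and $h=y$. Otherwise it returns $\bot$. In both cases it sets `closed`. Thus the cursor can be read once, by a caller who presents the right digest.

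*A Fast Implementation.* The implementation in Fig. 1 guards the sequential code with a status word `S`, initially `free`. An operation that meets contention marks the object `dead` and does nothing else.

```
update by thread p:                close(y):
  if CAS(S, free, busy) {            if CAS(S, free, dead) {
    perform the update;                return (h = y ? cur : ⊥)
    h := (2p + 1 - h) mod 4n;        } else {
    CAS(S, busy, free)                 S := dead;
  } else {                             return ⊥
    S := dead                        }
  }
```
**Fig. 1.** A correct implementation with at most 7 memory accesses per operation.

This code refines the model. Two overlapping updates can be ordered either way, and the two orders give different digests. Whichever $y$ is presented later, one of the orders justifies the answer $\bot$.

*The Cost of a Proof.* In a ghost-lock proof, the model has one state at any time. After $n-1$ concurrent calls of `climb` have returned, that state contains a particular digest. A client may present exactly this digest, and then the implementation must return the node $n-1$ levels above the starting point. This argument applies to every provable implementation.

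*Discussion.* The sealed cursor is artificial and very large. Its purpose is to determine the worst case, and Sec. 5 gives a smaller gap for a standard object of ordinary size. Our lower bounds concern proofs against the atomic model. Prophecy variables, or a model that records a set of possible states, can avoid them (Sec. 6).

## 3 Preliminaries: Objects and Ghost Locks

### 3.1 Implementations

A deterministic *object* has an initial state and a partial function that maps a state, a thread, and an operation to a new state and a response.

An *implementation* consists of $n$ deterministic threads and a memory with fixed initial contents. It has *word size* $w$ if addresses and cell contents are $w$-bit strings. In a *step*, a thread selects an address and a function $\varphi$ on words, both determined by its local state. It atomically replaces the content $u$ of that cell by $\varphi(u)$ and learns $u$. Reads, writes, swap, CAS, and fetch-and-add are special cases. Local computation is free. Local state persists between operations and is unbounded unless stated otherwise.

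An *execution* is a finite interleaving of calls, steps, and returns. An idle thread may call any operation, up to a *capacity* of $K$ operations per thread. The *step complexity* is the supremum of the number of steps that a thread takes in one operation.

### 3.2 Linearizability

A *linearization* of an execution is a sequence of all its completed operations and some of its pending ones, subject to two conditions:

1. If one operation returns before another is called, it comes first.
2. Running the sequence on the object gives every completed operation its actual response.

An implementation is *linearizable* if every execution has a linearization [15]. It is *strongly linearizable* if linearizations $f(E)$ can be chosen so that $f(E)$ is a prefix of $f(E')$ whenever $E$ is a prefix of $E'$ [12].

### 3.3 Ghost-Lock Proofs

**Definition 1 (Atomic Model).** The atomic model of an object is a transition system. Its state consists of an observable stream of call and return events, an object state, and a status for each thread. Besides stuttering, it has three kinds of transitions.

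- *Call:* an idle thread appends a call event and becomes pending.
- *Effect:* the operation of a pending thread is applied to the object state. The thread records the response and becomes done.
- *Return:* a done thread appends a return event with its response and becomes idle.

The streams of this model are exactly the linearizable histories. Hence an implementation refines the model, in the sense of finite trace inclusion, exactly if it is linearizable.

We regard an implementation as a program in which each thread repeatedly chooses an operation, prints its call, runs it, and prints its return. Memory instructions and the choice of an operation are atomic commands with their usual proof rules.

In the logic of [5], an `Init` block creates the ghost lock and checks that the model's variables hold an initial state. A `Next` block acquires the lock around one atomic command and some ghost code, and checks that together they perform a transition of the model.

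**Definition 2 (Provability).** An implementation is *provable* if its program has an annotation with ghost code, `Init`, and `Next` that is derivable in this logic for the atomic model. As usual, ghost code must be erasable: it terminates, never blocks, and changes neither the program's own state and control flow nor the event stream.

We use the following soundness property [5, Thm. 2 and Lemma 6]: *in every execution of a derivable annotated program, the values of the model's variables from initialization onwards form a path of the model.* Our lower bounds use nothing else about the logic.

## 4 The Price of Provability

### 4.1 Proofs Fix the Linearization

The first lemma adapts a known connection between forward simulations and strong linearizability [4].

**Lemma 1.** *Every provable implementation is strongly linearizable.*

*Proof.* Lift each execution $E$ to an execution of the annotated program by induction on its length. To append an event of thread $p$, run $p$'s intervening local and ghost code, and then the event together with its enclosing `Next` block, if any. Erasability makes this possible. Resolve any choices in ghost code arbitrarily, once for each execution. The lifting preserves prefixes.

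By soundness, the lifted execution determines a path of the atomic model whose stream is the history of $E$. Let $f(E)$ list the operations in the order of their effect transitions. Each effect follows its call and precedes its return, so $f(E)$ is a linearization. Extending $E$ extends the path and therefore extends $f(E)$. ∎

### 4.2 The Fast Implementation

**Lemma 2.** *The implementation in Fig. 1 is linearizable for every capacity and has step complexity at most 7.*

*Proof.* The longest operation is `climb`. It uses two CAS steps, three steps for the cursor, and two for the digest.

The map $H_p(h)=2p+1-h$ is a bijection of $\mathbb Z_{4n}$. It has no fixed point, because it changes parity. For $p\ne q$,
$$H_q(H_p(h))-H_p(H_q(h))=4(q-p)\ne0 \pmod{4n}.$$
Call the first CAS of an operation its *entry*. Once `S` is `dead`, it remains so.

*Case 1: the entry of some close operation $c$ succeeds.* The updates with successful entries have run one after another before this entry, and no later entry succeeds. No other operation has yet returned, since it would have written `dead`. List the successful updates in the order of their entries, then $c$, and then the other completed operations in the order of their returns. This respects real time. The response of $c$ is computed from the correct state, and all other closes return $\bot$.

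*Case 2: no entry of a close succeeds.* Then all completed closes return $\bot$. List the operations that have executed their entries, in that order. This respects real time. If the list contains no close, it is a linearization.

Otherwise, let $o$ be the first operation whose entry fails. Nobody has written `dead` at that moment. So `S` is `busy`, held by the update $u$ immediately before $o$ in the list. The operations $u$ and $o$ overlap and belong to different threads. Exchanging them gives a second list that respects real time.

Both lists have the same first close, say `close(y)`, and the digests just before it differ. If that close is $o$, this holds because $H_p$ has no fixed point. Otherwise it follows from the displayed inequality and injectivity. In one of the lists, the digest is therefore not $y$. That list gives every close the response $\bot$, so it is a linearization. ∎

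### 4.3 Lower Bound

We first isolate a statement about data structures. For $n\ge2$ and $w\ge1$, put
$$d=n-1,\qquad t=2n^2,\qquad \lambda=8n^3w,\qquad B=\lambda^{4t+5}.$$
Let $V_0,\dots,V_d$ be disjoint sets with $|V_i|=B^{3d+1-i}$. A *forest* is a tuple $A=(A_1,\dots,A_d)$ of maps $A_i:V_{i-1}\to V_i$. For a *query* $x\in V_0$, write $x_0=x$ and $x_i=A_i(x_{i-1})$.

A *storage scheme* assigns to every forest a sequence $M_0,\dots,M_d$ of memories of word size $w$, such that:

- $M_i$ depends only on $A_1,\dots,A_i$;
- $M_i$ differs from $M_{i-1}$ in at most $n|V_{i-1}|$ cells.

A *query algorithm* receives $x$ and reads at most $t$ cells of $M_d$, in rounds. The addresses of each round, and the final output, are functions of $x$ and the contents read before.

**Lemma 3.** *For every storage scheme, no query algorithm with at most $d-1$ rounds outputs $x_d$ for all forests and queries.*

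The proof is in App. A. Its idea is as follows. For most nodes $v$, there must be a small set of cells that is touched by every query that learns the parent of $v$. Otherwise, a sparse sample of the memory would reveal too many parents. But the address of such a cell nearly identifies $v$, and it is known one round before the cell's content. Each level of the forest therefore costs a round.

**Theorem 1 (Lower Bound).** *Let $n\ge2$ and $K\ge N\ge(8n^3w)^{28n^3}$. In every strongly linearizable implementation of the sealed cursor with word size $w$, and hence in every provable one, some operation takes at least $(n-1)/3$ steps. This happens in an execution where all operations run alone, except for one burst of $n-1$ operations in lockstep.*

*Proof.* Suppose all operations in such executions finish within $T$ steps, where $3T\le d-1$. The sets $V_i$ have at most $B^{3n}\le\lambda^{28n^3}\le N$ elements in total, so we may regard them as sets of nodes.

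Given a forest, thread 0 performs `link`$(u,A_i(u))$ for $i=1,\dots,d$ and all $u\in V_{i-1}$, in a fixed order. Let $M_i$ be the memory after the links for $A_i$. Since $T\le n$, this is a storage scheme. Thread 0 takes no further part, and the other threads are still in their initial local states.

Next, thread 1 runs `jump`$(x)$ alone. Then threads $1,\dots,d$ each call `climb` and take steps in round-robin order until all have returned. Let $E$ be the resulting execution. Every linearization of $E$ leaves the cursor at $x_d$. So if thread 1 now runs `close`$(y)$ alone, it returns $x_d$ or $\bot$.

Let $y^*$ be the digest after $f(E)$, where $f$ witnesses strong linearizability. The linearization of $E$ followed by `close`$(y^*)$ must extend $f(E)$. This close therefore returns $x_d$.

A query algorithm can simulate everything after the links. It reads the original contents of cells from $M_d$ and keeps its own record of modifications.

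1. The jump takes at most $T$ rounds of one cell each.
2. The climbs take at most $T$ rounds of at most $d$ cells each. Each thread's next address is determined before the round begins.
3. For each of the $4n$ digests $y$, the algorithm simulates `close`$(y)$ on a separate copy of the configuration after $E$. Run side by side, these take at most $T$ rounds of at most $4n$ cells each.

The algorithm outputs a response different from $\bot$. Such a response exists and equals $x_d$. The algorithm reads at most $5nT\le t$ cells in at most $3T\le d-1$ rounds, contradicting Lemma 3. ∎

*Remark.* Replace `close` by an ordinary read of the cursor. The same proof then gives the same bound for every linearizable implementation, although the sequential cost of this object is constant.

### 4.4 Upper Bound

For the upper bound, we assume that a thread's local state fits in a word. Up to a constant factor in the word size, this is the usual machine with a constant number of registers. Larger private data must be kept in memory, where accesses count as steps.

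**Theorem 2 (Upper Bound).** *Suppose a deterministic object has a linearizable implementation with finite capacity $K$, word size $w$, and step complexity $T\ge1$. Suppose each thread's local state, including its current operation and response, fits in $w$ bits. Then the object has a provable implementation with capacity $K$ and step complexity $O(nT)$. It uses reads, writes, and CAS on words of $O(w+\log(nTK))$ bits.*

The threads cooperate to run the given implementation one operation at a time. App. B gives the construction and its derivation in the logic. Combining the results determines the worst case.

**Corollary 1.** *For all sufficiently large $n$, the sealed cursor with $N=K=2^{n^4}$ has:*

1. *a linearizable implementation with at most 7 steps per operation on $O(n^4)$-bit words;*
2. *a provable implementation with $O(n)$ steps per operation on $O(n^4)$-bit words;*
3. *no provable implementation with step complexity below $(n-1)/3$ on words of at most $2^{n/30}$ bits.*

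*Proof.* Apply Lemma 2, Theorem 2, and Theorem 1, respectively. For the last item, $28\log_2(8n^3w)\le n$ holds when $w\le2^{n/30}$ and $n$ is large. ∎

## 5 Case Study: Queues

The Herlihy–Wing queue [15] is linearizable and enqueues in two steps: it reserves an array slot by fetch-and-add, and then writes the slot. It is the standard example of an algorithm whose linearization depends on the future. We show that, on words of ordinary size, every queue with such fast enqueues shares this property.

We need only weak progress from dequeues. Call them *non-blocking* if the following holds in executions where only one thread dequeues: a dequeue that runs alone terminates whenever the value of some completed enqueue has not yet been returned. The Herlihy–Wing queue satisfies this condition, as does every obstruction-free queue. We put no bound on the cost of a dequeue.

**Theorem 3 (Queues).** *Consider a strongly linearizable FIFO queue for $n\ge3$ threads, with at least $n$ possible values, capacity at least $n+1$, and non-blocking dequeues. Suppose every enqueue takes at most $T$ steps.*

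1. *With arbitrary instructions on $w$-bit words, $T\ge\log(n-1)/\log(6w+6)$.*
2. *With reads, writes, swap, and CAS on words of any size, $T\ge\log_{12}(n-1)$.*

*In particular, these bounds hold for provable queues.*

The proof is in App. C. It schedules many enqueues so that two of them finish without depending on each other. It then removes the steps of the earlier one, from last to first. Strong linearizability forces that enqueue to keep its place in the queue after every removal, even when none of its steps remain.

*Discussion.* With polynomial capacity and $O(\log n)$-bit words, the gap is 2 versus $\Omega(\log n/\log\log n)$. No new single-word instruction can close it.

## 6 Related Work

Bílý, Matheja, and Müller [5] prove ghost-lock refinement sound and support its flexibility with case studies. Bílý et al. [6] extend it to Rust and to liveness. Our lower bounds also apply to any other technique that yields a forward simulation to the atomic model, directly or through intermediate models.

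Golab, Higham, and Woelfel [12] introduced strong linearizability and observed that universal constructions achieve it. Attiya and Enea [4] related it to forward simulations and to the preservation of hyperproperties. The shared-memory separations that we know are impossibility results for weak instructions: registers [9, 13], and instructions of consensus number two [3]. They disappear when CAS is available. We take from Attiya, Castañeda, and Enea [3] the idea of reading the committed order from memory by running dequeues alone. Hiding a step behind other threads' steps follows Chan, Giakkoupis, and Woelfel [7], who use it for recoverable mutual exclusion.

Jayanti proves a logarithmic lower bound for several linearizable objects implemented from LL/SC and related instructions [16], and a linear bound on the local computation of oblivious universal constructions [17]. Ellen, Hendler, and Shavit [10] prove linear bounds that charge for memory contention. Theorem 1 charges only for memory accesses. Some limit on the word size is necessary, since unbounded words permit universal constructions with logarithmically many accesses [2, 16].

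The algorithm in Theorem 2 uses standard helping [14], in the style of Chuong, Ellen, and Ramachandran [8]. We include it to obtain a matching bound for provability. Lemma 3 combines the epochs of Fredman and Saks [11] with cell sampling [22], a combination due to Larsen [21]. Its distinction between disjoint probe sets and small hitting sets resembles the argument of Katz and Trevisan [20]. We use these tools to bound the number of rounds, rather than the number of probes.

Several techniques avoid our lower bounds. Prophecy variables [1] have been used in separation logic to verify the Herlihy–Wing queue [19]. Jayanti et al. [18] track all possible linearizations in ghost state. Bouajjani et al. [23] use forward simulations to non-atomic models. Zhang, Gregersen, and Tassarotti [24] prove logical atomicity complete for linearizability. Our results show that rewriting the program cannot always replace such techniques without an asymptotic loss.

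## 7 Conclusion

Requiring a ghost-lock proof against an atomic model can increase step complexity by a factor linear in the number of threads. Under the assumptions of Theorem 2, it never increases it by more. For queues with non-blocking dequeues on logarithmic words, it rules out constant-time enqueues.

Our linear bound needs an object of exponential size, and all our bounds concern deterministic implementations. We leave open the largest gap for objects of polynomial size and the effect of randomization.

## A Proof of Lemma 3

**Claim.** No query algorithm with at most $d-1$ rounds always outputs $x_d$.

*Proof.* Suppose one does, and pad it to exactly $d-1$ rounds. Let $\mathcal A$ be the set of forests. We encode at least half of them injectively with fewer than $|\mathcal A|/2$ codes.

*Regular Forests.* Choose a forest and two queries $x,x'$ independently and uniformly. Then
$$\Pr[x_r=x'_r]\le\sum_{i\le r}\frac1{|V_i|}\le\frac2{|V_r|}.$$
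Call a forest *regular* if, for each $r<d$, its own collision probability $\Pr_{x,x'}[x_r=x'_r]$ is at most $4d/|V_r|$. By Markov's inequality and a union bound, at least half of all forests are regular.

Fix a regular forest. For $r<d$ and $U\subseteq V_r$, Cauchy–Schwarz gives $\Pr_x[x_r\in U]^2\le4d|U|/|V_r|$. Hence
$$\Pr_x[x_r\in U]\ge\frac1d\quad\text{implies}\quad |U|\ge\frac{|V_r|}{4d^3}\ge\frac{2|V_r|}{\lambda}.\tag{1}$$

*Heavy Cells.* Let $Q_r(x)$ be the set of cells read in the first $r$ rounds on query $x$, so $Q_0(x)=\emptyset$. A cell is *heavy* if more than $B^d$ queries read it. Let $H$ be the set of heavy cells. For every $r<d$,
$$|H|\le\frac{t|V_0|}{B^d}=t|V_d|\le\frac{|V_r|}{\lambda^3}.\tag{2}$$

*Spread Nodes.* Put $L=3\lambda^{4t}$. We define sets of queries $G_d\supseteq\dots\supseteq G_0$, starting from $G_d=V_0$. Given $G_{r+1}$ and $v\in V_r$, let
$$\mathcal F_v=\{\,Q_r(x)\setminus H \;:\; x\in G_{r+1},\ x_r=v\,\}.$$
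Call $v$ *spread* if $\mathcal F_v$ contains the empty set or contains $L$ pairwise disjoint sets. In that case, put $O(v)=\emptyset$. Otherwise, let $O(v)$ be the union of a maximal pairwise disjoint subfamily of $\mathcal F_v$. Finally, let
$$G_r=\{\,x\in G_{r+1} : x_r\text{ is not spread}\,\}.$$
For $r<d$, these definitions have three consequences.

- **(a)** $|O(v)|\le tL$ for every $v\in V_r$.
- **(b)** If $x\in G_r$, then $Q_r(x)$ meets $O(x_r)$. Indeed, $Q_r(x)\setminus H$ is a nonempty member of $\mathcal F_{x_r}$, and the chosen subfamily is maximal.
- **(c)** A cell belongs to $O(v)$ for at most $B^d$ nodes $v\in V_r$. Such a cell is not heavy, and for each such $v$ it is read by a query with $x_r=v$.

Since $Q_0(x)$ is empty, (b) gives $G_0=\emptyset$. So for some $r<d$, the set $G_{r+1}\setminus G_r$ contains at least a $1/d$ fraction of all queries. Fix this $r$ and put $m=|V_r|/\lambda$, a positive integer. By (1), at least $2m$ nodes of $V_r$ are spread.

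*Sampling.* Let $\Delta$ be the set of cells on which $M_r$ and $M_d$ differ. Then
$$|\Delta|\le n\,(|V_r|+\dots+|V_{d-1}|)\le\lambda|V_r|.$$
Form $C\subseteq\Delta$ by including each cell independently with probability $\lambda^{-4}$. Call a query $x$ *resolved* if $Q_r(x)\cap\Delta\subseteq C\cup H$. Call $v\in V_r$ *covered* if some resolved $x\in G_{r+1}$ has $x_r=v$.

Let $v$ be spread. If $\mathcal F_v$ contains the empty set, then $v$ is covered. Otherwise, its $L$ disjoint sets give independent chances of covering it, each with probability at least $\lambda^{-4t}$. So $v$ is uncovered with probability at most $e^{-3}<1/8$.

By Markov's inequality, more than half of the spread nodes are uncovered with probability at most $1/4$. Also, $|C|>2|V_r|/\lambda^3$ with probability at most $1/2$. Fix a set $C$ for which neither happens. Then there is a set $X\subseteq G_{r+1}$ of $m$ resolved queries whose nodes $x_r$ are distinct.

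*Candidate Lists.* For $x\in X$, define a set $\Lambda(x)\subseteq V_{r+1}$. If $r=d-1$, it contains only the algorithm's output. Otherwise,
$$\Lambda(x)=\{\,v\in V_{r+1} : O(v)\cap Q_{r+1}(x)\ne\emptyset\,\}.$$
We have $x_{r+1}\in\Lambda(x)$, by correctness in the first case and by (b) in the second. By (c), $|\Lambda(x)|\le tB^d\le\lambda B^d$.

*Encoding.* The code of the forest consists of $r$ and the following items.

1. The addresses in $C\cup H$ and their contents in $M_d$. By (2), these are at most $3|V_r|/\lambda^3$ pairs. Allowing $2w+1\le\lambda$ bits for each pair or unused position, they fit in $m$ bits.
2. If $r<d-1$, the sets $O(v)$ for all $v\in V_{r+1}$. By (a), they fit in $|V_{r+1}|(w+1)tL\le3|V_r|/\lambda^3\le m$ bits.
3. The set $X$. There are at most $\binom{|V_0|}{m}\le(e\lambda B^r)^m\le B^{dm}$ possibilities.
4. For each $x\in X$, the position of $x_{r+1}$ in $\Lambda(x)$, in a fixed order of the nodes. There are at most $(\lambda B^d)^m$ possibilities.
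5. All maps $A_i$ with $i\ne r+1$, and the values of $A_{r+1}$ outside $\{x_r:x\in X\}$, in order. There are $|\mathcal A|/|V_{r+1}|^m$ possibilities.

*Decoding.* The maps $A_1,\dots,A_r$ determine $M_r$ and the node $x_r$ for each $x\in X$. Overwrite $M_r$ with the cells in item 1. For every $x\in X$, the resulting memory agrees with $M_d$ on $Q_r(x)$, because $x$ is resolved. We can therefore simulate the first $r$ rounds on $x$.

If $r=d-1$, the simulation yields the output. Otherwise, it yields the addresses of round $r+1$, and hence $Q_{r+1}(x)$. With item 2, we obtain $\Lambda(x)$ in either case. Item 4 then gives $x_{r+1}=A_{r+1}(x_r)$. These are the $m$ values missing from item 5, so the code determines the forest.

*Counting.* Since $|V_{r+1}|\ge|V_d|=B^{2d+1}$, the number of codes for a given $r$ is at most
$$|\mathcal A|\left(\frac{4\lambda B^{2d}}{|V_{r+1}|}\right)^m\le|\mathcal A|\,\frac{4\lambda}{B}.$$
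There are $d$ values of $r$, and $4d\lambda/B<1/2$. So there are fewer codes than regular forests, a contradiction. ∎

## B Proof of Theorem 2

**Claim.** Under the assumptions of Theorem 2, the given implementation $I$ has a provable replacement with step complexity $O(nT)$.

*Proof.* We describe a sequential server and let all threads execute it cooperatively.

*The Server.* Thread $p$ announces an operation by writing it to `Ann[p]`, together with its next sequence number. The server's memory consists of the memory of $I$, a dummy cell, and one cell `Res[p]` for each thread. This cell holds the sequence number of $p$'s last served operation and the local state of thread $p$ of $I$ after that operation, including the response.

The server visits the threads cyclically. When visiting $p$, it reads `Ann[p]` and `Res[p]`. If the announced number is larger, it runs the announced operation as thread $p$ of $I$, and then updates `Res[p]`.

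A visit takes at most $T+3$ server steps. Each server step reads one cell and writes one cell, using the dummy cell if it has nothing to write. The server's local state has $O(w+\log(nK))$ bits.

*Cooperative Execution.* Each cell $a$ of the server's memory is stored as a pair `Mem[a]` of a value and a version, initially 0. A control word `Ctl` holds $(k,s,a,v)$. This means that the server has taken $k$ steps, that its state is $s$, and that its $k$-th write stores $v$ at $a$. Initially $k=0$, and write 0 counts as applied.

```
help():
1   c := Ctl;  (k,s,a,v) := c
2   m := Mem[a]
3   if m.version < k { CAS(Mem[a], m, (v,k)) }
4   read the cell that the server reads in state s;
    compute its next state s' and its write (a',v')
5   CAS(Ctl, c, (k+1,s',a',v'))
```

After announcing an operation, thread $p$ alternates between calling `help` and reading `Res[p]`. It returns the stored response once it sees its current sequence number. All words have $O(w+\log(nTK))$ bits, by the step bound below.

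*Correctness.* We show by induction that whenever `Ctl` has number $k$, the array `Mem` results from applying writes $1,\dots,k-1$, and possibly write $k$, once each and in order.

Consider a thread that reads number $k$ in line 1. If it sees a version of at least $k$ in line 2, then write $k$ has been applied. Otherwise, `m` is the content of the cell after writes $1,\dots,k-1$. Versions only increase, so the CAS in line 3 succeeds exactly if write $k$ is still outstanding. In all cases, write $k$ has been applied after line 3. Only a thread that has passed line 3 with number $k$ can advance `Ctl` to $k+1$. This proves the invariant.

If the CAS in line 5 succeeds, then `Ctl` has not changed since line 1. Line 4 therefore read either the server's memory after exactly $k$ writes, or an announcement while `Ctl` had number $k$. Thus the successful CAS steps in line 5 form a run of the server.

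Call such a step a *commit* for $p$ if it installs a write to `Res[p]`. The sequence numbers ensure that each operation is committed at most once, after its call, and that it is committed before it returns. The committed operations form an execution of $I$ without overlaps. Since $I$ is linearizable, their responses are those of the object.

*Step Bound.* Let $k_0$ be the number in `Ctl` when $p$ announces. Every server step numbered at least $k_0+2$ performs its read after the announcement. So the write of $p$'s response has number at most $k_0+1+(n+1)(T+3)$.

Successive calls of `help` by $p$ read strictly increasing numbers. A call that reads $k$ leaves all writes up to $k$ applied. Hence $p$ returns after at most $(n+1)(T+3)+2$ calls, which take $O(nT)$ steps.

*Derivation.* Place every atomic command in a `Next` block. Add ghost code that performs the model's call and return transitions at the corresponding events, and the effect transition for $p$ at each commit for $p$. By the correctness argument, every reachable execution of a block is a transition of the model, possibly a stutter.

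Give each thread $p$ a ghost cell $\ell_p$ that records its control point and local variables. Each block updates this cell. After a branch or loop test, a block containing only ghost code records the new control point.

Let $R$ be the set of reachable combined values of the memory, the model's variables, and the cells $\ell_p$. It is finite, because there are finitely many operations to choose from and executions have bounded length. As the ghost lock's invariant, take the disjunction over $R$ of the assertions describing these values. It holds full permission to the memory and the model's variables, and half permission to each $\ell_p$. At each control point, thread $p$ holds the other half of $\ell_p$ and asserts that it describes its actual local state.

Inside a `Next` block, the two halves agree. The block therefore starts from a state in $R$ with the thread's actual local state. It reaches another state in $R$ by a transition of the model. The block is loop-free, so the sequential rules derive this separately for each of the finitely many starting states. The disjunction rule gives the premise of the `Next` rule. The rules for sequencing, conditionals, loops, parallel composition, and `Init` complete the derivation. ∎

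## C Proof of Theorem 3

**Claim.** Let $g=w+1$ for arbitrary instructions on $w$-bit words, and $g=2$ for reads, writes, swap, and CAS. Then $n-1\le(6g)^T$.

*Proof.* Threads $1,\dots,n-1$ each enqueue their own identifier. Thread 0 is an observer. Let $f$ witness strong linearizability.

*Observing the Order.* Let $E$ be an execution of the enqueuers only. Run the observer alone after $E$: it enqueues 0 and then dequeues until it obtains 0. This terminates, because dequeues are non-blocking. Let $\mathrm{obs}(E)$ be the sequence of values it obtains. The observer starts in its initial local state, so $\mathrm{obs}(E)$ depends only on the memory after $E$.

Suppose $p$ has returned in $E$. The linearization after the observer's run extends $f(E)$. By the FIFO property, the values before $p$ in $\mathrm{obs}(E)$ are exactly those enqueued before $p$ in $f(E)$. Since $f$ preserves prefixes, we obtain:

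> $(*)$ If $p$ has returned in $E$, and $E'$ extends $E$ by steps of enqueuers, then the same values precede $p$ in $\mathrm{obs}(E)$ and in $\mathrm{obs}(E')$.

*Hiding a Step.* Suppose $g$ threads are about to access a cell with content $u$. Then there are two sequences $X$ and $Y$ of these steps, each without repetitions, that leave the same content in the cell, and a thread $z$ that occurs in $X$ but not in $Y$.

For $g=w+1$, run each subset of the steps in a fixed order. Two of the $2^{w+1}$ subsets give the same result, and one of them contains a thread that the other lacks.

For $g=2$, there are three cases.

- If one step leaves $u$ unchanged, let $X$ be that step and let $Y$ be empty.
- Otherwise, if one step $\beta$ is a write or a swap, let $\alpha$ be the other, and take $X=\alpha\beta$ and $Y=\beta$.
- Otherwise, both are CAS steps that change $u$. Take $X=\beta\alpha$ and $Y=\beta$. The step $\alpha$ fails after $\beta$.

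*The Schedule.* All enqueuers call their operations and are initially *active*. We schedule $T$ rounds. A thread that ceases to be active never moves again. Each step of a thread that remains active is classified as *private* or *hidden*. We maintain the invariant that, after a private step of a currently active thread, no other thread has accessed that cell. We say that the thread *owns* the cell. A cell has at most one active owner.

At the start of a round, draw an edge from $p$ to $q\ne p$ if both are active and $p$ is about to access a cell owned by $q$. Each vertex has out-degree at most one, so the underlying graph is 3-colorable. Choose an independent set $J$ containing at least a third of the active threads.

Threads in $J$ that have finished their steps remain active. For each cell $c$, let $J_c$ be the set of threads in $J$ that are about to access $c$.

- If $1\le|J_c|<g$, one of these threads takes its step and remains active. This step is private.
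- If $|J_c|\ge g$, form $\lfloor|J_c|/g\rfloor$ disjoint groups of size $g$. For each group in turn, obtain $X$, $Y$, and $z$ for the current content of $c$, and execute $X$. The thread $z$ remains active, and its step is hidden.

All other threads cease to be active.

If $q\in J$ owns $c$, then independence gives $J_c\subseteq\{q\}$. So the invariant is preserved, and every further step of $q$ on $c$ is private while $q$ remains active. At least a $1/(6g)$ fraction of the active threads survives each round.

Suppose $n-1>(6g)^T$. Then two threads $p$ and $q$ are active after round $T$, and both have finished their steps. They can return without changing the memory, so both occur in the observed sequence. Name them so that $q$ precedes $p$. Let $E_T$ be the constructed execution followed by the return of $p$.

*Removing the Steps of $q$.* For $0\le j<T$, obtain $E_j$ from $E_T$ by removing the steps of $q$ in all rounds after $j$. A private step is deleted. For a hidden step, its block $X$ is replaced by the corresponding $Y$.

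Each $E_j$ is an execution in which $p$ behaves as before. A deleted private step affects only a cell that no other thread accesses later, including in the replacement blocks. A replaced block has the same effect on memory as the original. It changes only the local states of its group, whose members other than $q$ never move again. Thread $p$ belongs to no such group, since only one member of a group remains active.

We show by downward induction on $j$ that $q$ precedes $p$ in $\mathrm{obs}(E_j)$. This holds for $j=T$. Assume it for some $j\ge1$.

- If $q$ takes no step or a hidden step in round $j$, then $E_{j-1}$ and $E_j$ end with the same memory. Their observed sequences agree.
- If $q$ takes a private step in round $j$, no later step of $E_j$ accesses that cell. Let $E'$ be $E_{j-1}$ followed by this step of $q$. Then $E'$ and $E_j$ end with the same memory, so $q$ precedes $p$ in $\mathrm{obs}(E')$. Thread $p$ has already returned in $E_{j-1}$. By $(*)$, $q$ precedes $p$ in $\mathrm{obs}(E_{j-1})$.

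Thus $q$ occurs in $\mathrm{obs}(E_0)$, although it takes no step in $E_0$. Deleting its call leaves the memory unchanged. The observer then dequeues a value that was never enqueued, contradicting linearizability. ∎
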